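# The Number of Clusters Selected by the Minimal Representation Method for Gaussian Mixtures on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The minimal representation method of Segen and Sanderson chooses the number of clusters by minimizing model size minus log likelihood, with each observation charged to a single cluster. This paper studies the global minimum for independent observations from a mixture of two or more Gaussians on the line. The clusters are Gaussians with free weights, means and variances, not renormalized to their cells. With the floating point representation proposed for the method, the selected number of clusters $k_n$ obeys an exact law: $k_n(\log n)^2/n$ converges almost surely to a constant, which is identified. For almost every arrangement of the components, the constant is positive once they are moved far enough apart. For these mixtures $k_n\to\infty$ under every prefix representation of the models, and $k_n$ grows at least linearly if size is measured by Kolmogorov complexity.

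**Table of Contents**

1. Introduction
2. Minimal Representation Criterion for Clusters
3. Properties of the Likelihood
4. Representation of the Parameters
5. Application to Well Separated Mixtures

## 1 Introduction

A method that chooses the size of a model is expected to settle on the right size as observations accumulate. Segen and Sanderson [13] proposed to choose the model $q$ that minimizes
$$r(q,x^n)=s(q)-\log P_q(x^n),$$
where $s(q)$ is the length of a description of $q$. For stationary ergodic sources and Markov models, they proved that the selected size tends to infinity when the class contains no best model. They gave no rate. In their application to clustering, each observation is charged to one cluster only. On samples of up to 100 points from three Gaussians, the criterion selected three clusters. This paper asks whether that experiment can be strengthened to a consistency theorem, and how fast the model grows if it cannot.

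Charging each observation to one cluster within a two-part description goes back to Wallace and Boulton [15]. The corresponding likelihood gives biased parameter estimates, as was shown by Bryant and Williamson [5]. It underlies the ICL criterion of Biernacki, Celeux and Govaert [4] and the cross-entropy clustering of Tabor and Spurek [14]. Baudry [3] proved that a related criterion converges to the population-optimal number of classes, assuming a bound on that number and compact parameter sets.

Less is known without such a bound. The closest work is that of Rajkowski [12] on the most probable partition under a Dirichlet process prior with a fixed within-cluster covariance. There the number of clusters stays bounded for sources of bounded support, and can tend to infinity for an exponential source. Miller and Harrison [11] proved inconsistency of the posterior number of clusters in Pitman–Yor mixtures. Cai, Campbell and Broderick [6] proved that the posterior number of components diverges when the component family is wrong. Grünwald and Langford [10] constructed classification problems in which two-part coding is inconsistent. These results give no growth law for the minimal representation method.

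We prove that for every finite Gaussian mixture on the line, other than a single Gaussian,
$$\frac{k_n(\log n)^2}{n}\longrightarrow\frac{\kappa\,\theta}{\gamma^2}\qquad\text{almost surely.}$$
Here $\kappa\in(0,\infty)$ is a universal constant defined by Brownian motion, $\theta\in[0,1]$ depends only on the source, and $\gamma=\log_34$ for the representation of [13]. We then prove that $\theta>0$ for generic, sufficiently separated mixtures. For these sources the method selects nearly as many clusters as there are observations, although the components have exactly the assumed form.

Two effects combine. First, assignment to single clusters makes the fitted tails slightly too light, and the far tails are then best covered by many narrow clusters. Second, all fine subdivisions of the tails have nearly the same expected likelihood, so the sample decides among them. A cluster containing $N$ observations gains about $\sqrt N$ from this choice and costs about $\log n$ to describe. Hence $N$ is of order $(\log n)^2$.

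The results concern real observations in one dimension and the global minimum of $r$. The experiment in [13] was two-dimensional and compared at most ten k-means configurations. That paper does not say whether its Gaussians were renormalized to their cells; we do not renormalize, as in [14]. Also, $\theta$ is very small for distant components, so the law is not a prediction for small samples.

Section 2 describes the models whose expected likelihood is nearly optimal. Section 3 evaluates the gain from sampling fluctuations. Section 4 proves the growth law, and Section 5 applies it to well separated mixtures.

## 2 Minimal Representation Criterion for Clusters

Logarithms are natural and sizes are measured in nats. The observations $x_1,x_2,\dots$ are independent with law $P$. Its density $p$ is a finite mixture of Gaussian densities on $\mathbb R$ and is not itself Gaussian. The letters $c,C$ denote positive constants that may change from line to line.

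A *cluster* is a function $h=w\varphi_{\mu,\sigma}$, where $\varphi_{\mu,\sigma}$ is the Gaussian density and $|h|=w>0$ is the weight. For a finite set $H$ of clusters, put
$$|H|=\sum_{h\in H}|h|,\qquad u_h=\log(h/p),\qquad u_H=\max_{h\in H}u_h,$$
with $u_\emptyset=-\infty$. Then
$$\int e^{u_H}\,dP\le |H|.\tag{1}$$

A *model* $q$ is a set of $k(q)$ clusters with dyadic rational parameters and $|q|=1$. Its size $s(q)$ is finite, and $\sum_qe^{-s(q)}\le1$. The best assignment sends each observation to the cluster that is largest there, so
$$r(q,x^n)=s(q)-L_n(q)-\sum_{i\le n}\log p(x_i),\qquad L_n(q)=\sum_{i\le n}u_q(x_i).$$
By (1), the series $\sum_qe^{L_n(q)-s(q)}$ has finite expectation. A minimizer $q_n^*$ of $r$ therefore exists almost surely. Ties are broken arbitrarily, and $k_n=k(q_n^*)$. The expected loss of a model is $I(q)=-\int u_q\,dP$.

Call a function $U$ *$k$-simple* if every set $\{U>y\}$ is a union of at most $k$ intervals. By repeated use of Rolle's theorem, a nonzero linear combination of a fixed number of Gaussians has a bounded number of zeros. Hence each $u_h$ takes each value a bounded number of times, and $u_H$ is $Ck$-simple if $H$ has $k$ members.

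For an interval $T$, let
$$g_T(x)=6v(1-v)-1,\qquad v=P(T\cap(-\infty,x])/P(T),$$
on $T$, and let $g_T=0$ elsewhere. For a finite family $\mathcal T$ of disjoint intervals, put $g_{\mathcal T}=\sum_{T\in\mathcal T}g_T$. We have
$$\int g_T\,dP=0,\qquad\int|g_T-g_{T'}|\,dP\le C\,P(T\triangle T').\tag{2}$$
The *tile* on $T$ is the cluster of weight $P(T)$ with the mean and variance of the uniform law on $T$. If $p$ is nearly constant on $T$, the tile has $u_h\approx-\ell+g_T$ there, where
$$\ell=\tfrac12\log(\pi e/6)=0.176\ldots$$
is the scalar quantization loss of Gish and Pierce [9]. Put $\beta=1+\ell$. The following definition allows a set $D$ to be covered by infinitely small tiles.

**Definition**

For a finite set $H$ of clusters and a Borel set $D$, called the *dust*, let
$$J(H,D)=-\int_{D^c}u_H\,dP+\beta P(D)+|H|-1,\qquad J^*=\inf J(H,D).$$
The *dust fraction* of the source is
$$\theta=\lim_{\delta\downarrow0}\ \sup\{P(D):J(H,D)\le J^*+\delta\}.$$

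For a given $H$ the best dust is $D_H=\{u_H<-\beta\}$. Writing $J(H)=J(H,D_H)$, we have
$$J(H,D)-J(H)=\int_{D\triangle D_H}|u_H+\beta|\,dP.\tag{3}$$
Divide $D^c$ into *cells* $A_h$ according to which cluster is largest. The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives
$$J(H,D)\ge\ell P(D)+\sum_{h\in H}\big\|\sqrt{p1_{A_h}}-\sqrt h\,\big\|_2^2.\tag{4}$$
Thus $|H|\le2+2J(H,D)$. Since $J^*\le J(\emptyset,\mathbb R)=\ell$, every pair with $J(H,D)\le J^*+1$ has $|H|\le5$.

**Lemma 1**

As $\tau\to0$, $P(|u_H+\beta|\le\tau)\to0$ uniformly over all $H$ with $|H|\le5$.

**Proof**

It suffices to work on a fixed compact interval $K$, with $\tau\le1$. Only clusters with $u_h\ge-\beta-1$ somewhere on $K$ matter, and they satisfy $\sigma\le C|h|$.

If $\sigma$ is below a constant depending on $K$, then $u_h''\le-1/(2\sigma^2)$ on $K$. The set $K\cap\{|u_h+\beta|\le\tau\}$ then has length $O(\sigma\sqrt\tau)=O(|h|\sqrt\tau)$. Such clusters contribute $O(\sqrt\tau)$ in total.

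The remaining clusters are bounded in number and range over a compact parameter set. Each has $P(u_h=-\beta)=0$, and compactness completes the proof. ∎

We next show that narrow clusters can be replaced by dust. Let $a>0$ be a constant, put $z=(x-\mu)/\sigma$, and write $\log(h/a)+\beta=(\rho^2-z^2)/2$. Direct integration gives
$$\int a\,(\log(h/a)+\beta)_+\,dx=F(\rho)\,|h|,\qquad F(\rho)=(\rho^2/3)^{3/2}e^{(3-\rho^2)/2}\le1.\tag{5}$$
The integral is zero if there is no real $\rho$. The value $F=1$ is attained only at $\rho^2=3$.

Let $K_n=[-(\log n)^{1/4},(\log n)^{1/4}]$, $\varepsilon_n=n^{-1/12}$ and $\eta_n=\exp(-(\log n)^{1/3})$. Call a cluster *coarse* if $\sigma\ge n^{-1/10}$ and $u_h\ge-\beta$ somewhere on $K_n$, and *fine* otherwise. Given $(H,D)$, let $H^\sharp$ consist of the coarse clusters, and let $D^\sharp$ be the union of $D$ and the cells of the fine clusters. For fine $h$, put
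$$d_h=e^{\varepsilon_n}|h|-\int_{A_h\cap K_n}(u_h+\beta)\,dP.$$

**Lemma 2**

For large $n$, every pair with $|H|\le5$ and $J(H,D)<\infty$ has the following properties.

1. $H^\sharp$ has at most $n^{1/9}$ members, each with $w\ge1/n$ and $\sigma,|\mu|\le n$.
2. All $d_h$ are nonnegative, and $J(H^\sharp,D^\sharp)+\sum d_h\le J(H,D)+\eta_n$.

**Proof**

On $K_n$ we have $p\ge n^{-o(1)}$. If $u_h(x)\ge-\beta$ at some $x\in K_n$, then
$$we^{-z^2/2}\ge\sigma n^{-o(1)}.$$
This implies property 1.

For a fine cluster, the same inequality confines all such $x$ to the interval $\mu\pm n^{-1/11}$. If any such $x$ exists, $\log p$ oscillates by at most $\varepsilon_n$ on this interval. Let $a$ be the minimum of $p$ there. By (5),
$$\int_{A_h\cap K_n}(u_h+\beta)\,dP\le e^{\varepsilon_n}\int_{A_h\cap K_n}a\,(\log(h/a)+\beta)_+\,dx\le e^{\varepsilon_n}F(\rho)|h|.\tag{6}$$
So $d_h\ge0$, which is also clear if there is no such $x$. Finally,
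$$J(H^\sharp,D^\sharp)-J(H,D)\le-\sum d_h+5(e^{\varepsilon_n}-1)+\int_{K_n^c}(u_H+\beta)_+\,dP.$$
By (1) and the Cauchy–Schwarz inequality, the last integral is at most $CP(K_n^c)^{1/2}=o(\eta_n)$. ∎

Put $U_q=\max(u_q,-\beta-1)$, so that $-\int U_q\,dP\ge J(q)\ge J^*$. A model that nearly attains this bound consists essentially of a few coarse clusters and a tiling.

**Lemma 3**

Let $q_n$ be models with $-\int U_{q_n}dP\to J^*$, and let $H_n=q_n^\sharp$. There are sets $E_n$ and partitions $\mathcal T_n$ of $E_n$ into intervals such that:

1. $E_n\supset D_{H_n}$ is a union of $O(n^{1/9})$ intervals, and $\limsup P(E_n)\le\theta$.
2. $\#\mathcal T_n\le k(q_n)+O(n^{1/9})$.
3. $U_{q_n}-V_n\to0$ in $P$-probability, where $V_n=-\ell+g_{\mathcal T_n}$ on $E_n$ and $V_n=u_{H_n}$ elsewhere.

**Proof**

The hypothesis gives $J(q_n)\to J^*$ and $\int_{D_{q_n}}\min(1,|u_{q_n}+\beta|)\,dP\to0$. By Lemma 1, $P(D_{q_n})\to0$.

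Apply Lemma 2 to $(q_n,D_{q_n})$. It gives $\sum d_h\to0$ and $J(H_n,D^\sharp)\to J^*$. Consequently $\limsup P(D^\sharp)\le\theta$. By (3) and Lemma 1, $P(D^\sharp\triangle D_{H_n})\to0$.

Choose $\delta_n\to0$ so slowly that the fine clusters with $d_h>\delta_n|h|$ have total weight $o(1)$. Their cells have total probability $o(1)$, since $P(A_h)\le e^\beta|h|$.

For every other fine cluster, both inequalities in (6) are equalities up to $o(|h|)$, uniformly in $h$. Hence $\rho^2=3+o(1)$, and $A_h\cap K_n$ fills all but length $o(\sigma)$ of the interval $\{|z|\le\rho\}$ that contains it. With $T_h=\mu\pm\sqrt3\,\sigma$, we obtain uniformly
$$P\big(T_h\triangle(A_h\cap K_n)\big)=o(|h|),\qquad u_h=-\ell+g_{T_h}+o(1)\ \text{ on }T_h.$$
The cells are disjoint, so $\sum P(T_h)-P(\bigcup T_h)\to0$. Also $P\big((\bigcup T_h)\triangle D_{H_n}\big)\to0$.

Keep a minimal subfamily of the $T_h$ with the same union, trim the overlaps, and discard the intervals that do not meet $D_{H_n}$. Let $E_n$ be the union of $D_{H_n}$ and the remaining intervals. It has no more components than $D_{H_n}$. Enlarge the intervals until they partition $E_n$, treating a component that contains none of them as one extra interval.

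These operations change the intervals by total probability $o(1)$. By (2), property 3 holds on $E_n$. Outside $E_n\cup D^\sharp$ we have $U_{q_n}=V_n$, and $P(D^\sharp\setminus E_n)\to0$. ∎

## 3 Properties of the Likelihood

Write $\nu_n(U)=\sum_{i\le n}U(x_i)-n\int U\,dP$. A sample of size $n$ is a Poisson sample of mean size $n$, conditioned on an event of probability at least $c/\sqrt n$. Thus an event whose Poisson probability is $O(n^{-2})$ occurs for only finitely many $n$, almost surely. We call this *transfer from the Poisson sample*.

The next lemma is a localized form of the standard $\sqrt{nk}$ bound for unions of intervals [7].

**Lemma 4**

(i) Almost surely, for all large $n$, all $k\ge\sqrt n$, and all unions $A$ of at most $k$ intervals,
$$|\nu_n(A)|\le C\sqrt{nk}\,(P(A)+k/n)^{1/4}.$$

(ii) Let $\nu$ be a centered Poisson process of intensity $N\ge1$ on $[0,1]$. For every $k$ and every finite $j\ge1$, the supremum of $|\nu(A)|$ over unions of at most $k$ intervals has $L^j$ norm at most $C_j\sqrt{Nk}$.

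**Proof**

In (i), transform $P$ to the uniform law and put $N=n$, $\nu=\nu_n$. Both claims are trivial for $k>N$. For $2^l\le N$, let $\Gamma_l^4$ be the average of $\nu(T)^4/(N2^{-l})^2$ over the dyadic intervals $T$ of length $2^{-l}$.

Approximate $A$ from inside and outside by dyadic intervals of the finest of these lengths. This introduces an error of at most $4k$. Let $a$ be the length of $A$ plus $4k/N$. Each approximation is a disjoint union of dyadic intervals with $k/2<2^l\le N$, using at most $\min(2k,a2^l)$ intervals of level $l$. Hölder's inequality gives
$$|\nu(A)|\le4k+\sqrt N\sum_{k/2<2^l\le N}\Gamma_l\,\min(2k,a2^l)^{3/4}\,2^{-l/4}.$$
The coefficients of the $\Gamma_l$ in the sum add up to at most $C\sqrt k\,a^{1/4}$.

For a Poisson process, $\Gamma_l^4$ is an average of $2^l$ independent variables with uniformly bounded moments of every order. This proves (ii). If $2^l>\sqrt n/2$, it also shows that $\Gamma_l\le C$ except with probability $O(n^{-3})$. Transfer from the Poisson sample proves (i). ∎

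If $U,V$ are $k$-simple and bounded by $b$, with $k\ge\sqrt n$, integration over their level sets gives
$$|\nu_n(U-V)|\le C_b\sqrt{nk}\,\Big(\int|U-V|\,dP+k/n\Big)^{1/4}.\tag{7}$$

**Definition**

Let $B$ be standard Brownian motion. For a finite partition $\mathcal T$ of $[0,t]$ into intervals, define $g_{\mathcal T}$ using Lebesgue measure. Put
$$\psi(t)=E\sup_{\mathcal T}\Big[\int_0^tg_{\mathcal T}\,dB-\#\mathcal T\Big],\qquad\kappa=\lim_{t\to\infty}\psi(t)/t.$$

**Lemma 5**

The limit $\kappa$ exists, and $0<\kappa<\infty$. Let $\lambda=a\log n$ with $a>0$ fixed. Almost surely, uniformly over unions $E$ of at most $n^{1/8}$ intervals,
$$\sup_{\mathcal T}\big[\nu_n(g_{\mathcal T})-\lambda\,\#\mathcal T\big]=(\kappa P(E)+o(1))\,n/\lambda,$$
where $\mathcal T$ ranges over the finite partitions of $E$ into intervals.

**Proof**

Fix $t\ge1$. Divide the line into consecutive blocks of probability $t\lambda^2/n$, with one remainder. For one block of a Poisson sample, with centered counting process $\nu$, put
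$$Z_j=\sup_{\#\mathcal T\le j}|\nu(g_{\mathcal T})|/\lambda,\qquad Y=\sup_{\mathcal T}\,[\nu(g_{\mathcal T})/\lambda-\#\mathcal T].$$
By Lemma 4(ii), each moment norm of $Z_j$ is $O(\sqrt{tj})$. Moreover,
$$-Z_1-1\le Y\le\sup_{j=1,2,4,\dots}(Z_j-j/2).$$
Markov's inequality, summed over these $j$, shows that every moment of $Y$ is bounded uniformly in $n$. It also shows that restricting the supremum to $\#\mathcal T\le j_0$ changes $Y$ with probability tending to zero as $j_0\to\infty$, uniformly in $n$.

The restricted supremum is a Lipschitz function of the counting process in the uniform norm, because $g_{\mathcal T}$ has variation $O(j_0)$. Donsker's theorem therefore applies to it, and also carries the bounds on $Z_j$ over to Brownian motion. It follows that $EY\to\psi(t)$.

The same bounds, summed over $j=1,2,4,\dots$, give
$$\psi(t)\le\sum_{j\le t}C\sqrt{tj}+\sum_{j>t}C(tj)^2/j^3\le Ct.$$
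Choosing between one interval and two halves gives $\psi(t)\ge c\sqrt t-2$. Since $\psi$ is superadditive and at least $-1$, the limit $\kappa$ exists and equals $\sup_t\psi(t)/t\in(0,\infty)$.

The variables $Y$ of different blocks are independent. Except with probability $O(n^{-2})$, their sum over every run of consecutive blocks is within $n^{2/3}$ of its mean. Transfer this to the actual sample. The incomplete blocks of $E$ contain $O(n^{3/4})$ observations by Lemma 4(i). Hence the supremum over partitions that cut at all block boundaries is
$$\big(P(E)\psi(t)/t+o(1)\big)\,n/\lambda.$$

An arbitrary partition can be cut at the block boundaries. This adds $O(n/(t\lambda^2))$ intervals and changes $g_{\mathcal T}$ by a difference of two $O(n/(t\lambda^2))$-simple functions. By (7), the objective changes by $O(t^{-1/2}n/\lambda)$. Letting $t\to\infty$ through the integers proves the lemma. ∎

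No model can gain more from the sample than a tiling does. Very high peaks of $u_q$ are controlled by the Kraft inequality argument used by Barron and Cover [2].

**Lemma 6**

Let $\sum_qe^{-s'(q)}\le1$, let $\lambda=a\log n$, and put $k'=\max(k(q),\sqrt n)$. The following hold almost surely.

(i) For all large $n$ and all $q$,
$$L_n(q)-s'(q)\le n\int U_q\,dP+C\sqrt{nk'}\le-nJ^*+C\sqrt{nk'}.$$

(ii) Every sequence of models with $k(q_n)=O(n/\lambda^2)$ and $L_n(q_n)-s'(q_n)\ge-nJ^*-o(n)$ satisfies
$$L_n(q_n)-s'(q_n)\le-nJ^*+\lambda k(q_n)+(\kappa\theta+o(1))\,n/\lambda.$$

**Proof**

Put $M=\max(0,\log(n/k'))$. By (1), $\int e^{(U_q-M)_+}dP\le1+e^{-M}$. Markov's inequality, a union bound over $q$, and the Borel–Cantelli lemma give, for all large $n$ and all $q$,
$$\sum_{i\le n}(U_q(x_i)-M)_+\le s'(q)+\min(n,k')+2\log n.$$
For $0\le y<M$, both $P(U_q>y)$ and $k'/n$ are at most $e^{-y}$. Apply Lemma 4(i) to these level sets. For every $b\ge0$ we obtain
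$$L_n(q)-s'(q)\le n\int U_q\,dP+\nu_n(U_q\wedge b)+Ce^{-b/4}\sqrt{nk'}+\min(n,k')+2\log n.\tag{8}$$
Taking $b=0$ and using (7) proves (i).

Under the assumptions of (ii), part (i) gives $-\int U_{q_n}dP\to J^*$, so Lemma 3 applies. Fix $b\ge1$. By (7) and bounded convergence,
$$\nu_n(U_{q_n}\wedge b)=\nu_n(V_n\wedge b)+o(n/\lambda).$$
The function $V_n\wedge b-g_{\mathcal T_n}$ is bounded and $O(n^{1/9})$-simple, so it contributes $O(n^{3/4})$. By Lemma 5,
$$\nu_n(g_{\mathcal T_n})\le\lambda k(q_n)+(\kappa\theta+o(1))\,n/\lambda.$$
Insert these estimates in (8) and let $b\to\infty$. ∎

Conversely, tilings can be realized by models with short parameters. Call a partition *admissible* if its endpoints are quantiles of $P$ of orders $j/n$ and its intervals have probability at most $2(\log n)^3/n$.

**Lemma 7**

There are nonrandom sets $E_n$, each a union of at most $n^{1/8}$ intervals with such quantiles as endpoints, with $\liminf P(E_n)\ge\theta$ and the following property. Every admissible partition $\mathcal T$ of $E_n$ has an associated model $q(\mathcal T)$ such that, uniformly in $\mathcal T$:

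1. Almost surely, $L_n(q(\mathcal T))\ge-nJ^*+\nu_n(g_{\mathcal T})-o(n/\log n)$.
2. The model has one cluster for each interval. Its mean has at most $(1+o(1))\log_2n$ significant binary digits, and its weight and standard deviation have $O(\log\log n)$.
3. There are at most $n^{1/8}$ other clusters, whose parameters have $O(\log n)$ significant digits. All binary exponents in the model are $O(\log n)$.
4. $I(q(\mathcal T))\to J^*$. In particular, $\inf_qI(q)=J^*$.

**Proof**

Take a pair with loss at most $J^*+1/n$ and dust probability at least $\theta-1/n$. Let $H$ be its set of coarse clusters. By Lemma 2, (3) and Lemma 1,
$$J(H)\le J^*+2\eta_n,\qquad P(D_H)\ge\theta-o(1).$$
Let $E_n$ be the union of those intervals between consecutive quantiles that lie in $D_H\cap K_n$. Then $P(D_H\setminus E_n)\le\eta_n$ for large $n$.

Take the clusters of $H$, the tiles on the intervals of $\mathcal T$, and a background cluster $n^{-1}\varphi_{0,\sigma_0}$. Here $\sigma_0$ is an integer exceeding the standard deviations of all components of $p$. Divide all weights by their sum $S=|H|+P(E_n)+1/n$, which is bounded above and away from zero. This lowers the log likelihood of an observation by $\log S\le S-1$.

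Each interval $T$ has length $n^{-1+o(1)}$. Before normalization, its tile has $u_h=-\ell+g_T+O(n^{-1/2})$ on $T$. Round its mean with error $O(\sigma/\log^3n)$, and its weight and standard deviation with relative error $O(1/\log^3n)$. Round the other parameters with error $O(n^{-10})$. Round all weights downward, and give the remaining weight to the background cluster. This gives properties 2 and 3.

Let $V$ equal $u_H$ outside $D_H$, $-\ell$ on $E_n$, and $-2\log n$ on $D_H\setminus E_n$. For large $n$,
$$u_{q(\mathcal T)}(x)\ge V(x)+g_{\mathcal T}(x)-(S-1)-C(1+x^2)/\log^3n,$$
and
$$\int V\,dP-(S-1)\ge-J(H)-O(\eta_n\log n).$$
Since $I(q)\ge J^*$ for every model, this proves property 4. The function $V$ is nonrandom, and by (1) its moments of every order are bounded in $n$. Hence $|\nu_n(V)|\le n^{2/3}$ for all large $n$, almost surely, which proves property 1. ∎

## 4 Representation of the Parameters

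**Definition**

A *floating point representation of rate $\gamma$* is built from a prefix code for the integers, in which $j$ has length $(\gamma+o(1))\log|j|$ as $|j|\to\infty$. A dyadic rational is written as two integers, its exponent and its mantissa. A model is written as $k$ followed by the parameters of its clusters, possibly omitting the last weight. Its size is the length of its shortest such description.

Necessarily $\gamma\ge1$. The representation in [13] spends two bits on each ternary digit, so it has $\gamma=\log_34$.

**Theorem 1**

Let $p$ be a finite Gaussian mixture on the line that is not itself Gaussian. For a floating point representation of rate $\gamma$,
$$\lim_{n\to\infty}\frac{k_n(\log n)^2}{n}=\frac{\kappa\theta}{\gamma^2}\qquad\text{almost surely.}$$

**Proof**

Put $\lambda=\gamma\log n$. Take a partition of the set $E_n$ of Lemma 7 that comes within $1$ of the supremum in Lemma 5. By (7), it has $O(n/\lambda^2)$ intervals. Cut it at the quantiles whose orders are multiples of $(\log n)^3/n$, and then round the orders of all endpoints to multiples of $1/n$. The result is admissible. By (2) and (7), these operations lower the objective by at most $o(n/\lambda)$.

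The associated model has size at most $\lambda\,\#\mathcal T+o(n/\lambda)$. Comparing $q_n^*$ with it gives
$$L_n(q_n^*)-s(q_n^*)\ge-nJ^*+\Big(\frac{\kappa\theta}{\gamma}-o(1)\Big)\frac n{\log n}.\tag{9}$$

We next bound the size of a model from below. Fix $\epsilon>0$ and put $\alpha=1/\max(1,\gamma-\epsilon)$. The sum of $e^{-\alpha\cdot\text{length}}$ over the integers is finite. A model with $k$ clusters has at least $(k-1)!$ shortest descriptions, obtained by permuting all clusters but the last. Hence
$$\sum_{q:\,k(q)=k}e^{-\alpha s(q)}\le C^k/(k-1)!.$$
The function $s'(q)=\alpha s(q)-\log(k-1)!+k\log(2C)$ therefore satisfies the Kraft inequality, and in particular is nonnegative. Since $\alpha\le1$,
$$s(q)\ge s'(q)+\alpha^{-1}k\log k-O(k).\tag{10}$$

By (9), (10) and Lemma 6(i), $k_n=O(n/\log^2n)$. It follows that $k_n\log k_n=k_n\log n-o(n/\log n)$.

Let $y$ be a limit point of $k_n(\log n)^2/n$. Lemma 6(ii), together with (9) and (10), gives
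$$\frac{\kappa\theta}{\gamma}\le(a-\gamma+\epsilon)\,y+\frac{\kappa\theta}{a}$$
for all positive rational $a$ and $\epsilon$. Thus
$$(a-\gamma)\Big(y-\frac{\kappa\theta}{a\gamma}\Big)\ge0.$$
Letting $a$ approach $\gamma$ from each side gives $y=\kappa\theta/\gamma^2$. ∎

Segen and Sanderson recommend the least redundant representation available. When $\theta>0$, Theorem 1 shows that lowering $\gamma$ increases the number of clusters. Removing all redundancy changes its order of growth.

**Theorem 2**

Let $p$ be as in Theorem 1, with $\theta>0$. If $s(q)$ is the prefix Kolmogorov complexity of $q$, expressed in nats, then $\liminf k_n/n>0$ almost surely.

**Proof**

Fix an even integer $N$. Divide $E_n$ into blocks of probability $N/n$, leaving at most $n^{1/8}$ shorter intervals. Keep each block whole or cut it into halves of equal probability, whichever gives the larger $\nu_n(g_{\mathcal T})$.

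For a Poisson sample, the gains of the blocks are independent, identically distributed, and have all moments. By the central limit theorem their mean is at least $c\sqrt N$ for large $N$. Choose $N$ so that the mean exceeds $1$. By transfer from the Poisson sample, $\nu_n(g_{\mathcal T})$ is at least the number of blocks minus $o(n)$.

A model meeting the tolerances of Lemma 7 can be computed from one bit per block and $o(n)$ further bits. These further bits give $n$, the quantile orders of the endpoints of $E_n$, the other clusters, and the parameters of $p$ and the number $S$ to $O(\log n)$ digits. Consequently,
$$L_n(q_n^*)-s(q_n^*)\ge-nJ^*+(1-\log2)\,\theta n/N-o(n).$$
Lemma 6(i), with $s'=s$, completes the proof. ∎

## 5 Application to Well Separated Mixtures

Fix $m\ge2$, positive weights $w_i$ with sum one, distinct numbers $a_i$, and standard deviations $\sigma_i$. Let
$$p=\sum_{i=1}^mp_i,\qquad p_i=w_i\varphi_{Ra_i,\sigma_i},\qquad z_i(y)=|y-a_i|/\sigma_i.$$
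The number $R$ controls the separation, and the constants in this section do not depend on it. Call the arrangement *generic* if, after relabeling:

1. $\sigma_1>\sigma_j$ for all $j>1$.
2. The minimum $\zeta$ of $|a_j-a_1|/(\sigma_1+\sigma_j)$ over $j>1$ is attained only at $j=2$.
3. No three of the functions $z_i$ agree at any point.

These conditions exclude a Lebesgue null set of parameters. For $m=2$ they only require unequal variances.

Put $\chi(u)=e^{-u}(u+\beta)_+$. This function is bounded and Lipschitz, and vanishes at $\pm\infty$. If $Z$ is standard normal, then
$$\int(u_h+\beta)_+\,dP=|h|\,E\chi(W),\qquad W=u_h(\mu+\sigma Z).$$
The next lemma says that where $\log p$ is linear and not constant, every cluster is worse than dust. The differential inequality in its proof is a case of the Bessel ratio bounds of Amos [1].

**Lemma 8**

For all real $a$ and $t$, $\;E\chi(a+tZ-Z^2/2)\le1-c\min(t^2,1)$.

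**Proof**

We may take $t\ge0$. Unless the expectation is zero, write $a+tZ-Z^2/2+\beta=(\rho^2-(Z-t)^2)/2$ with $\rho>0$. The expectation is then
$$F(t,\rho)=F(\rho)\,e^{-t^2/2}\,G(t\rho),\qquad G(v)=\tfrac34\int_{-1}^1(1-x^2)e^{vx}\,dx.$$
Integration by parts gives $G''+4G'/v=G$. The function $y=G'/G$ has positive derivative, since that derivative is a variance. Hence $vy^2+4y<v$ for $v>0$.

Fix $t>0$, let $\rho$ maximize $F(t,\rho)$, and put $v=t\rho$. Stationarity gives $\rho^2=3+vy$, so $\sqrt3\le\rho\le t+\sqrt3$. At this point
$$\partial_t\log F(t,\rho)=-t+\rho y=\frac{-v+3y+vy^2}{\rho}<-\frac y\rho.$$
The last expression is negative, and is at most $-ct$ for $t\le1$. The function $\log\max_\rho F(t,\rho)$ is locally Lipschitz and vanishes at $t=0$. Integrating its derivative proves the lemma. ∎

**Lemma 9**

For a generic arrangement and all large $R$, the infimum $J^*$ is attained. Every minimizing $H$ consists of exactly $m$ clusters $h_i$, whose parameters are within $e^{-cR^2}$ of those of the $p_i$.

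**Proof**

For any cluster and each value of $Z$, the variable $W$ is within $\log m$ of one of the quadratics
$$W_i=\log\frac h{p_i}(\mu+\sigma Z)=\text{const}+\frac{\sigma(\mu-Ra_i)}{\sigma_i^2}Z+\Big(\frac{\sigma^2}{\sigma_i^2}-1\Big)\frac{Z^2}2.$$
A quadratic in $Z$ tends to infinity in absolute value, in probability, when its largest coefficient does.

*Clusters that fit well.* Suppose that $R\to\infty$ and $W\to0$ in probability. Along a subsequence, some $W_i$ has bounded coefficients. We cannot have $\sigma\to0$: since $(\log p)''\ge-\max_i\sigma_i^{-2}$, the second derivative of $W$ in $Z$ would eventually be below $-1/2$ everywhere. Thus $\sigma$ is bounded above and away from zero, and $\mu-Ra_i$ is bounded. It follows that $W-W_i\to0$ in probability, and so $(w,\mu-Ra_i,\sigma)\to(w_i,0,\sigma_i)$.

For every set $A$,
$$\|\sqrt{p1_A}-\sqrt h\|_2^2\ge|h|\,E\min\big(1,(1-e^{-W/2})^2\big).$$
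Fix a small $\delta>0$. By the preceding paragraph, for large $R$ the right side is at least $c|h|$, unless the parameters of $h$ are within $\delta$ of those of some $p_i$.

*The main clusters.* We have $J(\{p_1,\dots,p_m\})\le\int\log(p/\max_ip_i)\,dP\le e^{-cR^2}$. Take any $H$ with $J(H)\le J(\{p_1,\dots,p_m\})$. By (4), the dust and the cells of the clusters not $\delta$-close to any $p_i$ have total probability at most $e^{-cR^2}$. The set $H'$ of the remaining clusters has bounded size, and (4) gives
$$\Big\|\sum_{h\in H'}\sqrt h-\sum_i\sqrt{p_i}\,\Big\|_2\le e^{-cR^2}.$$
Restrict this inequality to disjoint intervals $Ra_i\pm cR$. For small $\delta$ it follows that exactly one cluster $h_i$ is $\delta$-close to $p_i$, and that $\|\sqrt{h_i}-\sqrt{p_i}\|_2\le e^{-cR^2}$. The Hellinger distance is locally equivalent to the distance between parameters, so the parameters are as claimed.

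*No other cluster is useful.* Let $f=\max(h_1,\dots,h_m,e^{-\beta}p)$. Then
$$J(H)\ge J(\{h_1,\dots,h_m\})+\sum_{\text{other }h}\Big(|h|-\int\log_+(h/f)\,dP\Big).$$
We show that every term of the sum is positive.

Conditions 1 and 3 give $p\le(2+o(1))\max_ip_i$ uniformly. On $[-R^2,R^2]$ we also have $h_i/p_i\to1$ uniformly. Since $\log_+x\le x/e$, the function $p\log_+(h/f)$ is at most $\frac34h$ on this interval, and at most $e^\ell h\le\frac65h$ elsewhere. The term is therefore positive if at least half the mass of $h$ lies in the interval.

Otherwise $\max(|\mu|,\sigma)\ge R^2/2$, and it suffices to show that $E\chi(W)<1$. Let $\sigma_*\le1$ be a small constant. If $\sigma\ge\sigma_*$, every $W_i$ has a coefficient tending to infinity with $R$, so $E\chi(W)\to0$ uniformly.

If $\sigma<\sigma_*$, then $|\mu|\ge R^2/2$. By condition 1, $|(\log p)''|\le C$ for $|x|\ge R^2/4$. Elsewhere it is at most $CR^4$. Taylor's formula shows that $W$ differs in $L^1$ by at most $C\sigma^2$ from a variable $a+tZ-Z^2/2$, where $|t|=\sigma|(\log p)'(\mu)|\ge cR^2\sigma$. By Lemma 8,
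$$E\chi(W)\le1-c\min(R^4\sigma^2,1)+C\sigma^2<1$$
if $\sigma_*$ is small and $R$ is large.

Thus the minimization of $J$ reduces to a compact set of $m$-tuples, on which $J$ is continuous. ∎

The main clusters are very close to the true components. The sign of the remaining error decides the outcome.

**Theorem 3**

For a generic arrangement and all sufficiently large $R$:

(i) $\theta>0$. Thus the limit in Theorem 1 is positive, and Theorem 2 applies.

(ii) For every finite size function $s$ on the models that satisfies the Kraft inequality, $k_n\to\infty$ almost surely.

**Proof**

(i) Let $H$ minimize $J$, and let $A_1$ be the cell of $h_1$. With the cells held fixed, $h_1$ minimizes $|h|-\int_{A_1}\log h\,dP$. Its mean and variance are therefore those of $P$ conditioned on $A_1$. To show that this variance is below $\sigma_1^2$, it suffices to prove
$$\int_{A_1}\omega\,dP<0,\qquad\omega(x)=(x-Ra_1)^2-\sigma_1^2.$$

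First consider $A=\{p_1=\max_ip_i\}$ in place of $A_1$. Since $\int\omega p_1\,dx=0$,
$$\int_A\omega\,dP=\sum_{j>1}\int_A\omega p_j\,dx-\int_{A^c}\omega p_1\,dx.$$
Each integrand is bounded in absolute value by $|\omega|\sum_{j>1}\min(p_1,p_j)$. By condition 2, $\max(z_1(y),z_j(y))\ge\zeta$, with equality only for $j=2$ at one point $y_0$ between $a_1$ and $a_2$. Up to an error $O(e^{-(\zeta^2+c)R^2/2})$, only $p_1$ and $p_2$ contribute, and only for $x/R$ in a small neighborhood of $y_0$.

In that neighborhood, $A$ ends at the crossing point $x_0=Ry_0+O(1/R)$ of $p_1$ and $p_2$. The Gaussian tail estimate gives
$$\int_A\omega\,dP=(1+o(1))\,\omega(x_0)\,p_1(x_0)\,\frac{\sigma_2-\sigma_1}{\zeta R}\le-cR\,e^{-\zeta^2R^2/2}.$$

Now compare $A$ with $A_1$. The region $|x|>R^2$ contributes $O(e^{-cR^4})$. On $[-R^2,R^2]$ there is no dust, because $p\le(2+o(1))\max_ih_i$ there and $e^\beta>2$. At a point of $A\triangle A_1$ in this interval, $p_1$ and some other $p_j$ are both within a factor $1+e^{-cR^2}$ of $\max_ip_i$. The quadratic $\log(p_1/p_j)$ has slope at least $cR$ in absolute value near its zeros. These points therefore form a set of length at most $e^{-cR^2}$, on which $p\le Ce^{-\zeta^2R^2/2}$ and $|\omega|\le CR^4$. Replacing $A$ by $A_1$ does not change the sign.

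Hence every cluster of $H$ has standard deviation below $\sigma_1$. So $u_H(x)\to-\infty$ as $|x|\to\infty$, and $\theta\ge P(D_H)>0$. The inequality $P(D_H)>0$ holds for every minimizing $H$.

(ii) By the law of large numbers for fixed models and property 4 of Lemma 7,
$$L_n(q_n^*)-s(q_n^*)\ge-nJ^*-o(n).$$
Suppose that $k_n$ is bounded along a subsequence. Lemma 6(i), with $s'=s$, gives $-\int U_{q_n^*}dP\to J^*$ along it.

Along a further subsequence, each cluster converges to a cluster or tends to zero almost everywhere. Let $H$ be the set of limiting clusters, so that $|H|\le1$. The functions $U_q$ are uniformly integrable by (1), and hence
$$J(H)\le-\int\max(u_H,-\beta)\,dP\le-\int\max(u_H,-\beta-1)\,dP=J^*.$$
Both inequalities must be equalities. Thus $H$ is a minimizer with $P(D_H)=0$, which contradicts the proof of (i). ∎

**Example**

The mixture in Example 2 of [13] has equal weights and standard deviations $1$, $3$ and $2$. Its second and third means are at distances $10$ and $5$ from the first. A counterpart on the line is
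$$p=\tfrac13\big(\varphi_{0,1}+\varphi_{10R,3}+\varphi_{-5R,2}\big).$$
This arrangement is generic. For every sufficiently large $R$, the criterion with the representation of [13] almost surely selects
$$k_n\sim\frac{\kappa\theta}{(\log_34)^2}\cdot\frac{n}{(\log n)^2}$$
clusters, where $\kappa\theta>0$. No prefix representation of the same models makes it settle on three.

## References

[1] D.E. Amos. Computation of modified Bessel functions and their ratios. *Math. Comp.* 28:239–251, 1974.

[2] A.R. Barron and T.M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37:1034–1054, 1991.

[3] J.-P. Baudry. Estimation and model selection for model-based clustering with the conditional classification likelihood. arXiv:1205.4123.

[4] C. Biernacki, G. Celeux and G. Govaert. Assessing a mixture model for clustering with the integrated completed likelihood. *IEEE Trans. Pattern Anal. Mach. Intell.* 22:719–725, 2000.

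[5] P. Bryant and J.A. Williamson. Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* 65:273–281, 1978.

[6] D. Cai, T. Campbell and T. Broderick. Finite mixture models do not reliably learn the number of components. arXiv:2007.04470.

[7] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, New York, 2001.

[8] P. Billingsley. *Convergence of Probability Measures.* Second edition, Wiley, New York, 1999. (Donsker's theorem, used in Lemma 5.)

[9] H. Gish and J.N. Pierce. Asymptotically efficient quantizing. *IEEE Trans. Inform. Theory* 14:676–683, 1968.

[10] P. Grünwald and J. Langford. Suboptimal behaviour of Bayes and MDL in classification under misspecification. arXiv:math/0406221.

[11] J.W. Miller and M.T. Harrison. Inconsistency of Pitman–Yor process mixtures for the number of components. arXiv:1309.0024.

[12] Ł. Rajkowski. Analysis of the maximal posterior partition in the Dirichlet process Gaussian mixture model. arXiv:1606.03275.

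[13] J. Segen and A.C. Sanderson. *Model Inference and Pattern Discovery by Minimal Representation Method.* Technical report, Carnegie-Mellon University, July 1981.

[14] J. Tabor and P. Spurek. Cross-entropy clustering. arXiv:1210.5594.

[15] C.S. Wallace and D.M. Boulton. An information measure for classification. *Computer Journal* 11:185–194, 1968.
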